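# Collecting Multidimensional Data with Bounded Reports and Data-Independent Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms for numeric data under local differential privacy (LDP) are of two kinds. Some add noise that is independent of the data, and their reports are unbounded. Others have bounded reports, and their noise depends on the data. We ask how far the two properties can be combined. Call a mechanism *$m$-additive* if it is unbiased and the first $m$ moments of its noise do not depend on the input. For one attribute and a fixed budget $\epsilon$, we prove that the smallest possible output range is $(\pi+o(1))m/\epsilon$ as $m\to\infty$. For $d$ attributes, we determine the whole trade-off between the order $m$, the noise variance $\sigma^2$ and the range $R$. Whenever $R\ge\sigma$ and $\sigma$ exceeds an absolute constant, the least privacy budget is
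$$\Theta\Big(\frac d{\sigma^2}+\frac{\sqrt d}{\sigma}+\sqrt{\frac{md}{\sigma R}}+\frac mR\Big).$$
In particular, for $\epsilon\le1$, standard deviation times range is $\Omega(md/\epsilon^2)$, and this is tight.

## I. Introduction

Under local differential privacy, each user randomizes her record before an aggregator sees it. For a numeric record $t$, the simplest report is $t+N$, where the noise $N$ has a fixed distribution. The Laplace mechanism [3] and the Staircase mechanism [4] have this form. Such reports fit the classical measurement-error model [5], so covariances, regression coefficients and other moment-based statistics have standard corrections. However, they are unbounded, and with $d$ attributes their variance per attribute is of order $d^2/\epsilon^2$ for $\epsilon\le1$.

Duchi et al. [2] and Wang et al. [1] obtain bounded reports with variance $O(d/\epsilon^2)$ by letting the noise depend on the data. Wang et al. name these two features, boundedness and data dependence, as what separates their Piecewise Mechanism (PM) from Staircase. Yet their Hybrid Mechanism (HM) shows that the dependence can be partly removed: for $\epsilon$ above about $0.61$, its variance is the same at every input. Since measurement-error corrections often use only a few moments, this suggests a question. *How many noise moments can a bounded mechanism make independent of the data, and at what cost?*

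This paper answers the question. First, for a single attribute, each additional moment asymptotically costs $\pi/\epsilon$ in range (Theorem 1). Second, for multiple attributes, we find the least privacy budget up to absolute constants (Theorem 2). Here range and variance compete with each other, as Table I shows. To our knowledge, the problem has not been studied for any $1<m<\infty$.

**Table I.** Orders of magnitude for $0<\epsilon\le1$. In the three middle rows, one quantity is minimized up to a constant, and the other is then best possible.

| Setting | Variance $\sigma^2$ | Range $R$ |
|---|---|---|
| $m=1$ [1], [2] | $d/\epsilon^2$ | $\sqrt d/\epsilon$ |
| Any $m$, least variance | $d/\epsilon^2$ | $m\sqrt d/\epsilon$ |
| $m\le d$, least range | $md/\epsilon^2$ | $\sqrt{md}/\epsilon$ |
| $m\ge d$, least range | $d^2/\epsilon^2$ | $m/\epsilon$ |
| Additive noise [3], [6] | $d^2/\epsilon^2$ | unbounded |

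Section II gives the definitions. Section III treats one attribute, and Section IV treats many. Section V describes what the aggregator can compute from the reports. Section VI discusses related work, and Section VII concludes.

## II. Preliminaries

A user holds a tuple $t\in[-1,1]^d$ and submits a report $Y_t\in\mathbb R^d$ with distribution $Q_t$. The mechanism satisfies *$\epsilon$-LDP* if $Q_t\le e^\epsilon Q_{t'}$ for all $t,t'$.

Let $\|\cdot\|$ be the Euclidean norm, and let $r(y)=\|y\|/\sqrt d$ be the root mean square of the entries of $y$. A mechanism has *range* at most $R$ if $r(Y_t)\le R$ almost surely for all $t$. It has *variance* at most $\sigma^2$ if $\mathbb E\,r(Y_t-t)^2\le\sigma^2$ for all $t$. For $d=1$, these mean that the outputs lie in $[-R,R]$ and that the worst-case noise variance is at most $\sigma^2$.

Let $\mathcal P_m$ be the space of real polynomials on $\mathbb R^d$ of total degree at most $m$.

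**Definition 1.** A mechanism is *$m$-additive* if $\mathbb E Y_t=t$ for all $t$, and $\mathbb E\,p(Y_t-t)$ does not depend on $t$ for any $p\in\mathcal P_m$.

The space $\mathcal P_m$ is closed under translation. Hence, with $N=Y_0$, the second condition is equivalent to
$$\mathbb E\,p(Y_t)=\mathbb E\,p(N+t)\qquad\text{for all }p\in\mathcal P_m\text{ and all }t.\tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Both of our optimal constructions cut off part of an additive mechanism and then repair its moments by the following standard fact.

**Lemma 1.** *Let $\mu$ be a finite measure of bounded support, and let $L$ be a linear functional on $\mathcal P_m$ with $|L(p)|\le\tau\int|p|\,d\mu$. Then some measurable $u$ with $|u|\le\tau$ satisfies $L(p)=\int pu\,d\mu$ for all $p\in\mathcal P_m$.*

*Proof.* Extend $L$ to $L^1(\mu)$ by the Hahn–Banach theorem, and use $L^1(\mu)^*=L^\infty(\mu)$. ∎

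## III. Collecting a Single Numeric Attribute

### A. Existing Solutions

**Additive mechanisms.** Laplace and Staircase are $m$-additive for every $m$, but have infinite range.

**Bounded mechanisms.** The variance of Duchi et al.'s solution is a constant minus $t^2$, and that of PM is a constant plus $t^2/(e^{\epsilon/2}-1)$ [1]. Neither is 2-additive. For $\epsilon$ above about $0.61$, HM runs PM with probability $1-e^{-\epsilon/2}$ and Duchi et al.'s solution otherwise. The $t^2$ terms then cancel, so HM is 2-additive.

### B. An Explicit Mechanism of Every Order

Let $G$ be a standard normal variable, and let $H_k(x)=\mathbb E(x+iG)^k$ be the Hermite polynomials. Let $x_0,\dots,x_m$ be the zeros of $H_{m+1}$, with Gauss quadrature weights $w_j>0$. Thus $\sum_jw_jq(x_j)=\mathbb E\,q(G)$ whenever $\deg q\le2m+1$.

> **Algorithm 1: Hermite mechanism.**
> **Input:** $t\in[-1,1]$, budget $\epsilon$, order $m$.
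> 1. Let $s=3\sqrt m\,/\ln(1+\tanh(\epsilon/2))$.
> 2. Return $sx_j$ with probability $w_j\sum_{k=0}^m (t/s)^kH_k(x_j)/k!$.

**Lemma 2.** *Algorithm 1 is $m$-additive and satisfies $\epsilon$-LDP. Its range is $O(m/\epsilon)$ for $\epsilon\le1$.*

*Proof.* For $p\in\mathcal P_m$, quadrature and Gaussian integration by parts give
$$\sum_jp(sx_j)\,w_j\sum_{k=0}^m\frac{(t/s)^kH_k(x_j)}{k!}=\sum_{k=0}^m\frac{t^k}{k!}\mathbb E\,p^{(k)}(sG)=\mathbb E\,p(sG+t).$$
So the probabilities sum to one and give the required moments.

The $x_j$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$. Hence $|x_j|\le2\sqrt m$, which bounds the range. Minkowski's inequality gives $|H_k(x_j)|\le(|x_j|+\sqrt k)^k\le(3\sqrt m)^k$. The sum in Line 2 is therefore within $e^{3\sqrt m/s}-1=\tanh(\epsilon/2)$ of $1$. This proves positivity and privacy. ∎

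### C. The Optimal Range

Let $R_{\min}(m,d,\epsilon)$ be the infimum of the ranges of $m$-additive $\epsilon$-LDP mechanisms. The next theorem gives its leading constant for one attribute, and more generally whenever $d=o(m)$.

**Theorem 1.** *For every $\epsilon>0$ there is $m_0$ such that, for all $m\ge m_0$ and $d\ge1$,*
$$(\pi-Cm^{-1/3})\frac m\epsilon-1\;\le\;R_{\min}(m,d,\epsilon)\;\le\;(\pi+Cm^{-1/3})\frac{m+d}\epsilon .$$
*The same bounds hold if range is measured by $\|Y_t\|_\infty$.*

Both bounds use the Ullman distribution $\omega$, which is classical in the study of the weight $e^{-|x|}$ [7], [8]. It is the law of $U\cos\Theta$, where $U$ and $\Theta$ are independent and uniform on $[0,1]$ and $[0,\pi]$. Define
$$\psi(z)=\int\ln|z-v|\,d\omega(v)-\int\ln|v|\,d\omega(v),\qquad z\in\mathbb C.$$
This function is harmonic off $[-1,1]$, and $\psi(z)-\ln|z|$ is bounded near infinity. Conditioning on $U$ gives, for $z\notin[-1,1]$,
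$$\int\frac{d\omega(v)}{z-v}=\int_0^1\frac{du}{\sqrt{z^2-u^2}}=\arcsin\frac1z.\tag{2}$$

**Lemma 3.**

1. *$\psi$ is continuous on $\mathbb C$, and $\psi(s)=\pi|s|/2$ on $[-1,1]$.*
2. *$|\nabla\psi(z)|\le\pi/2$ for $|z|>1$.*
3. *If $z=s+ib$ with $s,b>0$ and $|z|<1$, then $\operatorname{Re}\arcsin\dfrac1z\ge\dfrac\pi2-\dfrac b{s\sqrt{1-|z|^2}}$.*

*Proof.* Let $g(z)=\ln|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$. Averaging over $\Theta$ gives $\psi(z)=\int_0^1g(z/u)\,du$. Since $g$ is continuous and $g(z)\le\ln(1+2|z|)$, dominated convergence gives continuity. The function $\psi$ is even, and for $0<s\le1$ it equals $\int_0^s\operatorname{arccosh}(s/u)\,du=\pi s/2$.

Part 2 follows from (2), because the Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$.

For Part 3, write $\arcsin(1/z)=\pi/2-\alpha-i\kappa$, where $0<\alpha<\pi/2$ and $\kappa>0$. Then $1/z=\cos(\alpha+i\kappa)$. Comparing arguments gives $\tan\alpha\tanh\kappa=b/s$. Comparing moduli gives $\cosh\kappa\ge1/|z|$, so $\tanh\kappa\ge\sqrt{1-|z|^2}$. Now use $\alpha\le\tan\alpha$. ∎

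**Lower bound.** A rapidly growing odd polynomial certifies that the range is large.

**Lemma 4.** *Let $d=1$. Suppose that $p\in\mathcal P_m$ is odd, with $p>0$ and $p'/p>\epsilon/2$ on $(0,\rho]$. Then every $m$-additive $\epsilon$-LDP mechanism has range greater than $\rho-1$.*

*Proof.* Let $h=dQ_1/dQ_{-1}\in[e^{-\epsilon},e^\epsilon]$. Definition 1 gives
$$\int\big[p(y+1)-h(y)\,p(y-1)\big]\,Q_{-1}(dy)=0.$$
We show that the integrand is positive whenever $|y|\le\rho-1$. If $|y|\le1$, then $p(y+1)\ge0\ge p(y-1)$, and the two values are not both zero. If $y>1$, then $p(y+1)>e^\epsilon p(y-1)>0$. If $y<-1$, then $-p(y-1)>e^\epsilon|p(y+1)|$. Hence $Q_{-1}$ cannot be supported on $\{|y|\le\rho-1\}$. ∎

*Proof of the lower bound in Theorem 1.* It suffices to treat $d=1$. Indeed, we may restrict to inputs with equal entries and average the entries of the report. This does not increase either notion of range.

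Put $\eta=m^{-1/3}$, $b=\eta^2$ and $n=\lfloor(1-\eta)m/2\rfloor$. Let $\ell$ be the largest odd integer not exceeding $m-2n$, so $\ell\ge m^{2/3}-1$. Let $v_k$ be the $(k-\frac12)/n$ quantile of $\omega$. Since $\omega$ is symmetric, the polynomial
$$q(s)=s^\ell\prod_{k=1}^n\big((s-v_k)^2+b^2\big)$$
is odd. Its degree is at most $m$. With $\phi(u)=u/(u^2+b^2)$, we have $q'(s)/q(s)=\ell/s+2\sum_k\phi(s-v_k)$.

The empirical distribution function of the $v_k$ is within $1/(2n)$ of that of $\omega$, and $\phi$ has total variation $2/b$. Integration by parts and (2) therefore give
$$\sum_k\phi(s-v_k)\ge n\operatorname{Re}\arcsin\frac1{s+ib}-\frac1b.$$
For large $m$ and $0<s\le1-\eta$, we have $1-s^2-b^2\ge\eta$ and $2nb/\sqrt\eta\le\sqrt m\le\ell$. By Lemma 3,
$$\frac{q'(s)}{q(s)}\ge\pi n-\frac2b+\frac{\ell-2nb/\sqrt\eta}s\ge A,\qquad A:=\pi n-2\eta m=\Big(\frac\pi2-O(\eta)\Big)m.$$
For any $0<a<2A/\epsilon$, Lemma 4 applies to $p(y)=q(y/a)$ with $\rho=(1-\eta)a$. Letting $a\to2A/\epsilon$ proves the bound. ∎

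**Upper bound.** We need a restricted-range inequality of the type due to Mhaskar and Saff [7]. We include a proof of the form used here.

**Lemma 5.** *Let $P$ be a univariate polynomial of degree less than $n$. Let $\lambda>0$, $a=\pi n/(2\lambda)$ and $\eta=n^{-1/3}$. Then*
$$\int_{|s|>(1+2\eta)a}|P(s)|e^{-\lambda|s|}ds\le\delta_n\int_{-a}^a|P(s)|e^{-\lambda|s|}ds,\qquad\delta_n=10n^{1/6}e^{-\sqrt n}.$$

*Proof.* Rescale so that $a=1$ and $\lambda=\pi n/2$. Let $A$ be the integral on the right, and let $F(s)=\int_0^sP$. On $[-1,1]$ we have $|F(s)|\le Ae^{\lambda|s|}=Ae^{n\psi(s)}$. The function $\ln|F|-n\psi$ is subharmonic off $[-1,1]$ and bounded above near infinity. By the maximum principle, $|F|\le Ae^{n\psi}$ on $\mathbb C$.

For real $s>1+2\eta$, Cauchy's estimate on the circle of radius $1/n$ about $s$, together with Lemma 3, gives $|P(s)|\le ne^{\pi/2}Ae^{n\psi(s)}$. By (2),
$$\lambda s-n\psi(s)=n\int_1^s\arccos(1/u)\,du\ge n(s-1-\eta)\sqrt\eta,$$
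where we used $\arccos x\ge\sqrt{2(1-x)}$. Negative $s$ is symmetric. Integrating over both half-lines gives the bound $2e^{\pi/2}\eta^{-1/2}e^{-n\eta^{3/2}}A\le\delta_nA$. ∎

*Proof of the upper bound in Theorem 1.* Take $n=m+d$, $\eta=n^{-1/3}$, $\lambda=(1-\eta)\epsilon/2$ and $a=\pi n/(2\lambda)$. Let $D=\{y:\|y\|_\infty\le(1+2\eta)a\}$. Let $w_t$ be the probability density proportional to $e^{-\lambda\|y-t\|_\infty}$. This is the Laplace mechanism for $d=1$, and a $K$-norm mechanism [6] in general. It satisfies $2\lambda$-LDP.

Given $p\in\mathcal P_m$, apply Lemma 5 to $s^{d-1}p(s\theta)$ for each $\theta$ on the boundary of $[-1,1]^d$, and integrate in polar coordinates. This yields $\int_{D^c}|p|w_0\le\delta_n\int_D|p|w_0$. Since $w_t/w_0\in[e^{-\lambda},e^\lambda]$, the same holds for $w_t$ with $\tau=e^\epsilon\delta_n$ in place of $\delta_n$.

By Lemma 1, there is $u_t$ with $|u_t|\le\tau$ and $\int_Dpu_tw_t=\int_{D^c}pw_t$ for all $p\in\mathcal P_m$. For large $m$ we have $\tau<1$. Then $(1+u_t)w_t\mathbf 1_D$ is a probability density with the same moments as $w_t$ up to order $m$. These densities define an $m$-additive mechanism with budget at most
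$$(1-\eta)\epsilon+\ln\frac{1+\tau}{1-\tau}.$$
Since $\tau=o(\eta)$, this is at most $\epsilon$ for $m\ge m_0$. Both notions of range are at most $(1+2\eta)a=(\pi+O(\eta))n/\epsilon$. ∎

## IV. Collecting Multiple Attributes

The direct approach runs Algorithm 1 independently on each attribute with budget $\epsilon/d$. Its range is of order $md/\epsilon$, which is far from optimal. Attribute sampling, as used in [1], does not solve the problem either: reporting $k<d$ attributes through HM adds the data-dependent term $(d/k-1)t_j^2$ to the variance of attribute $j$. The following theorem gives the optimal trade-off. Define
$$\Lambda=\frac d{\sigma^2}+\frac{\sqrt d}\sigma+\sqrt{\frac{md}{\sigma R}}+\frac mR.$$

**Theorem 2.** *There are absolute constants $c,C,\sigma_0>0$ such that the following hold for all $m,d\ge1$ and $1\le\sigma\le R$.*

1. *If an $m$-additive $\epsilon$-LDP mechanism has variance at most $\sigma^2$ and range at most $R$, then $\epsilon\ge c\Lambda$.*
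2. *If $\sigma\ge\sigma_0$ and $\epsilon\ge C\Lambda$, then such a mechanism exists. Its variance is at most $\sigma^2$ on every attribute.*

### A. Lower Bound

The key observation is that nonnegative polynomials obey group privacy along shifts that go far outside the input domain.

**Lemma 6.** *Consider an $m$-additive $\epsilon$-LDP mechanism, and let $N=Y_0$. If $P\in\mathcal P_m$ is nonnegative on $\mathbb R^d$, then for every $x\in[-1,1]^d$ and integer $k\ge1$,*
$$\mathbb E\,P(N+kx)\le e^{k\epsilon}\,\mathbb E\,P(N).$$

*Proof.* Each translate $P_i=P(\cdot+ix)$ is a nonnegative member of $\mathcal P_m$. By (1) and privacy, $\mathbb EP_{i+1}(N)=\mathbb EP_i(Y_x)\le e^\epsilon\mathbb EP_i(N)$. ∎

*Proof of Theorem 2, Part 1.*

**The first two terms.** These need only unbiasedness, and their orders are known [2], [9]. Draw $t$ uniformly from $\{\pm1\}^d$, let $Y$ be the report, and let $v=\mathbb E[t\mid Y]$. The posterior of $t$ has density in $[e^{-\epsilon},e^\epsilon]$ relative to the uniform law. Bessel's inequality gives $\|v\|\le e^\epsilon-1$. Jensen's inequality gives
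$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,t\rangle}\mid Y]\le e^{\epsilon+\|v\|^2/2},$$
so $\|v\|^2\le2\epsilon$. Also, $d=\mathbb E\langle t,Y\rangle=\mathbb E\langle v,Y\rangle$ and $\mathbb E\|Y\|^2\le d(\sigma^2+1)\le2d\sigma^2$. By Cauchy–Schwarz, $\min\{2\epsilon,(e^\epsilon-1)^2\}\ge d/(2\sigma^2)$. Hence
$$\epsilon\ge c\big(d/\sigma^2+\sqrt d/\sigma\big).\tag{3}$$

**The last term.** For $m\ge2$, let $\ell=2\lfloor m/2\rfloor$. Apply Lemma 6 with $x=(1,\dots,1)$, $P(y)=(\langle x,y\rangle/d)^\ell$ and $k=\lceil3R\rceil\le4R$. Since $|\langle x,N\rangle|/d\le R$, we obtain $(2R)^\ell\le e^{4R\epsilon}R^\ell$. Thus
$$\epsilon\ge c\,m/R.\tag{4}$$
For $m=1$, (4) follows from (3).

**The third term.** We use a polynomial that shrinks the whole output range to the typical size of the noise. Let $n$ be the least odd integer with $n\ge R/\sigma$, so that $n\le3R/\sigma$. Define
$$K(y)=\frac{\sin(n\arcsin u)}{nu},\qquad u=\frac{r(y)}{4\sigma n}.$$
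Because $n$ is odd, this is an even polynomial in $u$. It therefore extends to a polynomial in $y$ of degree $n-1$. It satisfies
$$|K(y)|\,r(y)\le4\sigma\ \text{ if }r(y)\le R,\qquad K(y)\ge\tfrac12\ \text{ if }r(y)\le4\sigma.\tag{5}$$
For the second bound, note that $nu\le1$ implies $nu\le n\arcsin u\le\pi/2$, and so $K\ge\sin(nu)/(nu)\ge\sin1$.

Let $j=\lfloor m/(2n)\rfloor$. If $j=0$, then $m<6R/\sigma$, and (3) covers the third term. Otherwise $j\ge m\sigma/(12R)$, and it suffices to show that
$$\epsilon\ge c\sqrt{jd}/\sigma.\tag{6}$$
Put $\kappa=24\sigma\sqrt{j/d}$. If $\kappa<1$, then $\sqrt{jd}/\sigma<d/\sigma^2$, and (6) follows from (3). If $\kappa>\sigma$, then $\sqrt{jd}/\sigma<24j/\sigma\le12m/R$, and (6) follows from (4).

It remains to treat $1\le\kappa\le\sigma$. Let $k=\lceil\kappa\rceil\le2\kappa\le2\sigma$. Draw $x$ uniformly from $\{\pm1\}^d$, independently of $N$, and set
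$$P_x(y)=\big(K(y)\langle x,y\rangle\big)^{2j}.$$
This polynomial is nonnegative, and its degree is $2jn\le m$. By Khintchine's inequality, whose constant is $(2j-1)!!\le j^j$, and by (5),
$$\mathbb E\,P_x(N)\le(16j\sigma^2d)^j.$$
With probability at least $\frac34\cdot\frac12$, we have both $r(N)\le2\sigma$ and $\langle x,N\rangle\ge0$. On this event, $r(N+kx)\le4\sigma$ and $\langle x,N+kx\rangle\ge kd$. Hence
$$\mathbb E\,P_x(N+kx)\ge\tfrac38(kd/2)^{2j}.$$
Averaging Lemma 6 over $x$ now gives
$$e^{k\epsilon}\ge\frac38\Big(\frac{k^2d}{64j\sigma^2}\Big)^j\ge\frac38\cdot9^j\ge e^j.$$
Therefore $\epsilon\ge j/(2\kappa)=\sqrt{jd}/(48\sigma)$, which is (6). ∎

### B. A Matching Mechanism

We start from rotation-invariant additive noise whose length has a power-law tail reaching out to a constant fraction of $R$. Its privacy loss is large only in rare directions. We remove the loss in those directions, truncate the output, and repair the moments. The purpose of the tail is to make the repair small. A polynomial of degree $m$ that is controlled along the whole tail behaves, at the typical noise length, like one of degree $O(1+m\sigma/R)$.

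Fix $T\ge4$ and $\lambda>0$. For $z\in\mathbb R^d$, write $z=\rho\theta$ with $\rho=\|z\|$, and let $\bar\rho=\max\{\rho,1\}$. Let $Z$ have density
$$f(z)\ \propto\ \bar\rho^{\,-(d+3)}\,e^{-\lambda(\rho-T)_+}.\tag{7}$$
Its direction $\theta$ is uniform on the sphere and independent of its length. The length has density $c_f\rho^{d-1}$ on $[0,1]$ and $c_f\rho^{-4}e^{-\lambda(\rho-T)_+}$ on $[1,\infty)$. Since $\int_1^4\rho^{-4}d\rho\le1/c_f\le1/d+1/3$, we have $\frac34\le c_f\le4$. The length is stochastically dominated by the density $3\rho^{-4}$ on $[1,\infty)$, so $\mathbb E\|Z\|^2\le3$. We write $\|p\|_f=\int|p|f$.

The next two lemmas make the reduction in degree precise. In both, $J$ is any number with $J\ge1+m/T$.

**Lemma 7.** *Let $P$ be a univariate polynomial of degree at most $m$, and let $b=\int_{1\le|s|\le T}|P(s)|s^{-4}ds$. Then $|P(\zeta)|\le b\,e^{CJ(1+|\zeta|)}$ for all $\zeta\in\mathbb C$.*

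*Proof.* Write $P(\zeta)=P_0(\zeta^2)+\zeta P_1(\zeta^2)$. Fix $i\in\{0,1\}$, and let $F(u)=\int_1^uP_i$. For $s\ge1$ we have $2|P_i(s^2)|\le|P(s)|+|P(-s)|$. Substituting $s^2$ for the variable of integration gives $|F(u)|\le bu^3$ on $[1,T^2]$.

Let $q$ be the polynomial of degree at most two that agrees with $F$ at $1,2,3$. Then $|q(u)|\le Cb(1+|u|)^2$ on $\mathbb C$. The polynomial
$$H(u)=\frac{F(u)-q(u)}{(u-1)(u-2)(u-3)}$$
has degree at most $m$ and is bounded by $Cb$ on $[4,T^2]$.

The Bernstein–Walsh inequality [8] implies that a polynomial of degree at most $m$ bounded by $1$ on $[A,B]$ is bounded at $u\in\mathbb C$ by $\big((|u-A|^{1/2}+|u-B|^{1/2})^2/(B-A)\big)^m$. Hence
$$|H(u)|\le Cb\left(\frac{(T+2+2\sqrt{|u|})^2}{T^2-4}\right)^m\le Cb\,e^{6(m/T)(1+\sqrt{|u|})}.$$
Since $J\ge1$, constants and polynomial factors can be absorbed into the exponent. This gives $|F(u)|\le be^{CJ(1+\sqrt{|u|})}$. Cauchy's estimate on circles of radius one gives a bound of the same form for $P_i=F'$, and the lemma follows. ∎

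**Lemma 8.** *There is an absolute constant $C_1$, in particular independent of $\lambda$, such that for all $p\in\mathcal P_m$ and $\rho\ge0$,*
$$\big(\mathbb E_\theta\,p(\rho\theta)^2\big)^{1/2}\le e^{C_1J\bar\rho}\,\|p\|_f.$$

*Proof.* Let $p_k$ be the homogeneous part of $p$ of degree $k$, and let $\|p_k\|_q$ be its $L^q$ norm on the sphere. For a standard Gaussian vector $G$, hypercontractivity [10] gives
$$(\mathbb E\,p_k(G)^4)^{1/4}\le3^{k/2}(\mathbb E\,p_k(G)^2)^{1/2}.$$
Now $p_k(G)=\|G\|^kp_k(G/\|G\|)$ is a product of independent factors, and the $L^4$ norm of the first is at least its $L^2$ norm. Hence $\|p_k\|_4\le3^{k/2}\|p_k\|_2$. Combined with Hölder's inequality $\|p_k\|_2\le\|p_k\|_1^{1/3}\|p_k\|_4^{2/3}$, this yields $\|p_k\|_2\le3^k\|p_k\|_1$.

Let $b(\theta)=\int_{1\le|s|\le T}|p(s\theta)|s^{-4}ds$, so that $\mathbb E\,b(\theta)\le2\|p\|_f/c_f\le3\|p\|_f$. Apply Lemma 7 to $\zeta\mapsto p(\zeta\theta)$, and then use Cauchy's coefficient estimate on $|\zeta|=6\bar\rho$. This gives
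$$|p_k(\theta)|\le b(\theta)(6\bar\rho)^{-k}e^{CJ\bar\rho}.$$
Therefore $\sum_k\rho^k\|p_k\|_2\le3\|p\|_f\,e^{CJ\bar\rho}\sum_k2^{-k}$, which proves the claim. ∎

*Proof of Theorem 2, Part 2.* We may assume $m\ge2$, since replacing $m=1$ by $2$ at most doubles $\Lambda$.

**Parameters.** Set
$$S=\frac{\sigma\sqrt d}8,\qquad T=\frac{4R}\sigma,\qquad\beta=\frac8\sigma,\qquad J=1+\epsilon+\frac mT,\qquad\lambda=2(C_1+2)J.$$
For an input $t$, let $h=t/S$, so $\|h\|\le\beta$. We will construct a density on $D=\{\rho\le2T\}$ with the same moments as $Z+h$ up to order $m$. The user reports $S$ times a sample from it. This mechanism is $m$-additive, its range is at most $2TS/\sqrt d=R$, and its variance on each attribute is $S^2\mathbb E\|Z\|^2/d\le\sigma^2$.

Fix an absolute constant $\gamma>0$ so small that
$$4\gamma^2+2(C_1+2)\gamma\le\tfrac18\qquad\text{and}\qquad M:=(128\gamma)^{-2}\ge2C_1+24.$$
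We have $\beta^2dJ\le64(2\Lambda^2+\epsilon\Lambda)$ and $\beta J\le10\Lambda+8\epsilon/\sigma_0$. So, if the constants $C$ and $\sigma_0$ in the theorem are large enough,
$$\beta\le\tfrac14,\qquad\beta\sqrt{dJ}\le\gamma\epsilon,\qquad\beta J\le\gamma\epsilon.\tag{8}$$

**Privacy loss of the additive noise.** Let $\Delta(z)=\ln\big(f(z-h)/f(z)\big)$. The numbers $\max\{\rho^2,1\}$ and $\max\{\|z-h\|^2,1\}$ are both at least $\bar\rho^2/2$, and they differ by at most $2\rho|\langle\theta,h\rangle|+\beta^2$. Since $(d+3)/2\le2d$, (7) gives
$$|\Delta|\le\frac{8d\,|\langle\theta,h\rangle|}{\bar\rho}+4d\beta^2+\lambda\beta.$$
Let $X=\sqrt d\,|\langle\theta,h\rangle|/\beta$. The even moments of $X$ are at most those of a standard normal variable, so $\mathbb E_\theta e^{X^2/4}\le2$. By (8) and $J\ge\epsilon$, we have $d\beta^2\le\gamma^2\epsilon$. Consequently,
$$|\Delta|\le\frac\epsilon8(1+\xi),\qquad\text{where }\xi=\frac{64\gamma X}{\bar\rho\sqrt J}.$$
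On the good set $\mathcal G=D\cap\{\xi\le1\}$, we thus have $|\Delta|\le\epsilon/4$. At every point,
$$|e^\Delta-1|\le|\Delta|e^{|\Delta|}\le\epsilon\,e^{J(1+\xi)}.\tag{9}$$

**Polynomials have little mass off the good set.** We claim that
$$\int_{\mathcal G^c}|p|\,e^{J(1+\xi)}f\le3e^{-10J}\|p\|_f\qquad\text{for all }p\in\mathcal P_m.\tag{10}$$
First consider $\{\xi>1\}$. There, $2J(1+\xi)\le4J\bar\rho^2\xi^2$, while $X^2/4=MJ\bar\rho^2\xi^2$. Hence
$$e^{2J(1+\xi)}\mathbf 1_{\xi>1}\le e^{X^2/4}\,e^{-(M-4)J\bar\rho^2}.$$
For each fixed $\rho$, Cauchy–Schwarz and Lemma 8 give
$$\mathbb E_\theta\big[|p(\rho\theta)|\,e^{J(1+\xi)}\mathbf 1_{\xi>1}\big]\le\sqrt2\,e^{C_1J\bar\rho-(M-4)J\bar\rho^2/2}\|p\|_f\le\sqrt2\,e^{-10J}\|p\|_f.$$
The same bound holds after averaging over $\rho$.

On the rest of $\mathcal G^c$, we have $\xi\le1$ and $\rho>2T\ge8$, so $\rho-T\ge\rho/2$. By Lemma 8, this part contributes at most
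$$e^{2J}\|p\|_f\int_8^\infty4\rho^{-4}e^{C_1J\rho-\lambda\rho/2}\,d\rho\le e^{-14J}\|p\|_f.$$
This proves (10). Since $D^c\subseteq\mathcal G^c$, it also follows that $\|p\|_f\le2\int_D|p|f$.

**Repairing the moments.** Let $F_h=e^\Delta$ on $\mathcal G$ and $F_h=1$ on $D\setminus\mathcal G$. Then
$$\mathbb E\,p(Z+h)=\int_DpF_hf+\int_{D^c}pf+\int_{\mathcal G^c}p\,(e^\Delta-1)f.$$
By (9), (10) and Lemma 1, the last two terms equal $\int_Dpuf$ and $\int_Dpv_hf$ for all $p\in\mathcal P_m$, where
$$|u|\le6e^{-10J}\le\tfrac14e^{-\epsilon/4},\qquad|v_h|\le6\epsilon e^{-10J}\le\tfrac1{16}e^{-\epsilon/4}\min\{\epsilon,1\}.$$
The functional $\int_{D^c}pf$ does not involve $h$, so we use the same $u$ for every input. Since $F_h\ge e^{-\epsilon/4}$, the function
$$(F_h+u+v_h)\,f\,\mathbf 1_D$$
is nonnegative. It has the moments of $Z+h$ up to order $m$, and in particular total mass one.

**Privacy.** For $F\ge e^{-\epsilon/4}$, the derivative of $\ln(F+u)$ with respect to $\ln F$ lies in $(0,4/3]$. As $h$ varies, $\ln F_h$ changes by at most $\epsilon/2$, so $\ln(F_h+u)$ changes by at most $2\epsilon/3$. Moreover, $|v_h|/(F_h+u)\le\tau:=\min\{\epsilon,1\}/12$. The total privacy loss is at most
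$$\frac{2\epsilon}3+\ln\frac{1+\tau}{1-\tau}\le\frac{2\epsilon}3+3\tau<\epsilon.\qquad∎$$

### C. Range versus Variance

**Corollary 1.** *Let $0<\epsilon\le1$. Every $m$-additive $\epsilon$-LDP mechanism with variance $\sigma^2$ and finite range $R$ satisfies $\sigma\le R$ and*
$$\sigma=\Omega(\sqrt d/\epsilon),\qquad R=\Omega(m/\epsilon),\qquad\sigma R=\Omega(md/\epsilon^2).$$
*Conversely, if $\sigma\le R$ satisfy these three bounds with a large enough absolute constant, then some such mechanism has variance at most $\sigma^2$ and range at most $R$.*

*Proof.* Unbiasedness gives $\sigma\le R$ and $R\ge1$. For $x=(1,\dots,1)$, integrating $4\le2r(y-x)^2+2r(y+x)^2$ against $Q_x$ gives $4\le2(1+e)\sigma^2$, so $2\sigma\ge1$. Apply Part 1 of Theorem 2 with $\min\{2\sigma,R\}$ in place of $\sigma$. The converse is immediate from Part 2. ∎

The middle rows of Table I follow. In particular, for $\epsilon\le1$,
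$$R_{\min}(m,d,\epsilon)=\Theta\big((\sqrt{md}+m)/\epsilon\big).$$

**Remark.** Any fixed number of moments can be made data independent at a constant-factor cost over the mechanisms of [1], [2]. Even for large $m$, the optimal variance $O(d/\epsilon^2)$ remains available, provided the range grows like $m\sqrt d/\epsilon$. Reducing the range to $O(m/\epsilon)$, which is possible for $m\ge d$, forces the variance up to that of the Laplace mechanism.

## V. Polynomial Statistics from a Single Report

The operator $p\mapsto\mathbb E\,p(\cdot+N)$ is the identity plus an operator that lowers degree, so it is invertible on $\mathcal P_m$. By (1), every $g\in\mathcal P_m$ therefore has a polynomial $\tilde g$ of the same degree with
$$\mathbb E\,\tilde g(Y_t)=g(t)\qquad\text{for all }t.$$
The aggregator needs only the noise moments to compute $\tilde g$, and can choose $g$ after the data are collected. If $2\deg g\le m$, the variance of this estimator is also exactly what the additive model predicts.

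For example, let $m\ge2$, and let $\Sigma$ be the noise covariance. Then $Y_tY_t^{\mathsf T}-\Sigma$ is unbiased for $tt^{\mathsf T}$. One bounded report per user thus gives an unbiased estimate of the whole least-squares objective, for any choice of dependent attribute. We do not claim that this is as accurate as a mechanism designed for one fixed statistic.

## VI. Related Work

The case $m=1$ is unbiased mean estimation under LDP. Its optimal rates are established in [2], [9], [11]. Asi et al. [12] prove that PrivUnit has optimal variance on the sphere, and [13] studies the exact one-dimensional minimax variance at high privacy. These works impose no condition on how higher noise moments vary with the input. At the other extreme, Hardt and Talwar [6] give the $K$-norm mechanism and volume lower bounds that apply to additive noise. Lemma 6 is a polynomial analogue of the group-privacy step in such bounds. Bounded additive noise is possible under approximate privacy [14], whereas our guarantee is pure. Polynomial corrections like those of Section V are classical [5] and have been used with Laplace noise under LDP [15].

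The closest precedent for Definition 1 comes from signal processing. Non-subtractive dither can make any finite number of moments of the quantization error independent of the signal, although it cannot make the error itself independent [16], [17]. That setting has no privacy constraint.

Two of our techniques have clear sources. The quantity $\pi m/\epsilon$ is the Mhaskar–Rakhmanov–Saff number of the weight $e^{-\epsilon|x|/2}$, and both the Ullman distribution and its discretization are standard in weighted potential theory [7], [8]. The new point in Theorem 1 is that this number governs all $m$-additive private mechanisms. Removing rare outputs of large privacy loss to obtain pure LDP was done for composed randomized response by Bun et al. [18], and developed by Ohrimenko et al. [19]. Our construction must also preserve every mixed moment up to order $m$ exactly, which is the role of (7) and Lemma 8.

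## VII. Conclusion

We have determined the cost of making bounded LDP reports imitate additive noise up to order $m$. For one attribute, the optimal range is asymptotically $\pi m/\epsilon$. For many attributes, a single formula gives the least privacy budget up to constants, and it shows that variance and range cannot in general be minimized together.

Two questions remain. Algorithm 1 is explicit, but the mechanisms in Theorems 1 and 2 come from duality, and we give no efficient sampler for them. Also, Theorem 2 measures range by the root mean square of the entries. Its lower bound holds for the largest entry as well, but we do not know whether its upper bound does.
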